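\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}

\newcommand{\al}{\alpha}      \newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}      \newcommand{\Ga}{\Gamma}
\newcommand{\de}{\delta}      \newcommand{\ka}{\kappa}
\newcommand{\lb}{\lambda}     \newcommand{\Lb}{\Lambda}
\newcommand{\om}{\omega}      \newcommand{\vphi}{\varphi}
\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\dom}{{\rm dom}}  \newcommand{\ran}{{\rm ran}}
\newcommand{\Col}{{\rm Col}}
\newcommand{\BB}{{\rm BB}}    \newcommand{\EVP}{{\rm EVP}}
\newcommand{\CFP}{{\rm CFP}}
\newcommand{\bit}{\begin{itemize}}  \newcommand{\eit}{\end{itemize}}
\numberwithin{equation}{section}

\begin{document}

\title{VARIATIONAL PRINCIPLES AND MAHLO CARDINALS}
\author{Claude}
\date{Autonomous unpublished manuscript}

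\begin{abstract}
Let the objective function of a maximal principle take its values in any
ordered set that injects into the real line and in which descending sequences
have infima. The resulting Brezis-Browder principle and the resulting Ekeland
principle in Fang uniform spaces are equivalent in ZF. They contradict the
Axiom of Choice, and over ZF they are equiconsistent with a Mahlo cardinal.
The corresponding Caristi theorem, taken with Dependent Choice, is
equiconsistent with just an inaccessible cardinal. In ZFC, the principles
attached to a single coanalytic ordered set are already equiconsistent with a
Mahlo cardinal.
\end{abstract}

\maketitle

\section{Introduction}

Consider a metric space $(X,d)$ and a function $\vphi:X\to\R_+$, subject to
\bit
\item[(a01)] every Cauchy sequence in $X$ converges
\item[(a02)] $\vphi(x)\le\liminf_n\vphi(x_n)$ whenever $x_n\to x$.
\eit
Write $x\preceq y$ when $d(x,y)\le\vphi(x)-\vphi(y)$. Ekeland's variational
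principle \cite{ekeland} (EVP) reads as follows.

\begin{theorem}\label{t1}
Under (a01) and (a02), each $u\in X$ lies below a $(\preceq)$-maximal
$v\in X$.
\end{theorem}

Its order theoretic form is the Brezis-Browder principle
\cite{brezis-browder} (BB). Its fixed point form is Caristi's theorem
\cite{caristi}: a map $T:X\to X$ with $x\preceq Tx$ for all $x$ has a fixed
point. In Zermelo-Fraenkel set theory without choice (ZF), both EVP and BB are
equivalent to the Principle of Dependent Choices (DC); see Brunner
\cite{brunner}, Dodu and Morillon \cite{dodu-morillon}, and
\cite[Sect 2]{turinici-fang}. Caristi's theorem needs no choice (Ma\'nka
\cite{manka}). The strength of EVP in second order arithmetic is determined in
\cite{fsy}.

Turinici \cite{turinici-fang} asked whether the many sequential extensions of
these principles really go beyond them. He showed that the principles of Hamel
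\cite{hamel} and of Zhu and Li \cite{zhu-li} in Fang uniform spaces do not: a
gauge function brings the vector objective back to $\R_+$, and DC suffices.
The same holds for countable families of objectives \cite{turinici-gauge}. At
the other extreme, with no restriction on the objective, the sequential
principle is false in ZF (see the end of Section 2).

We study the principle obtained by retaining just two properties of $\R_+$.
Call an ordered set {\it admissible} if it injects into $\R$ and its
descending sequences have infima. Let $\BB^*$, $\EVP^*$ and $\CFP^*$ be the
Brezis-Browder, Ekeland and Caristi statements for objectives with values in
an arbitrary admissible set, the last two being formulated in Fang uniform
spaces (Section 2). All three contradict the Axiom of Choice. Our results are
the following.

\bit
\item[{\bf 1)}]
In ZF, $\BB^*$ and $\EVP^*$ are equivalent, and ZF$+\EVP^*$ is equiconsistent
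with ZFC plus a Mahlo cardinal. These principles hold in Solovay's model over
$L$ exactly when the collapsed inaccessible is Mahlo. Totally ordered
admissible sets already give the full strength (Section 4).

\item[{\bf 2)}]
ZF+DC$+\CFP^*$ is equiconsistent with ZFC plus an inaccessible cardinal
(Section 4). So the Ekeland and Caristi statements, whose scalar forms are
treated as equivalent in \cite{hamel}, correspond here to different large
cardinals.

\item[{\bf 3)}]
Over ZF+DC, the Mahlo cardinal is needed even for continuous affine objectives
on bounded closed convex sets, in sequentially complete locally convex spaces
of the power of the continuum, with a closed nuclear ordering cone
(Section 5).

\item[{\bf 4)}]
In ZFC there is one admissible set, given by a Borel order on a coanalytic
domain, for which each of the three statements is equiconsistent with a Mahlo
cardinal. A proper class of Woodin cardinals implies them for all projective
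admissible sets (Section 6).
\eit

The set theoretic tools are prepared in Section 3. They adapt two known ideas:
counting ordinals along a closed unbounded set of constructibly singular
ordinals, which comes from the reshaping method of Jensen and Solovay
\cite{jensen-solovay}; and reflection to inaccessible stages in the collapse
of a Mahlo cardinal, as in Mathias \cite{mathias}. The closest work on
definable orders that we know of is Friedman's fixed point theorem for Borel
maps on Borel quasi-orders with sequential suprema \cite{friedman}, and the
countable cofinality theorems of Kanovei and Lyubetsky
\cite{kanovei-lyubetsky} for definable thin subsets of Borel orders. Neither
involves a Mahlo cardinal. Standard facts on forcing, constructibility and
projective sets are taken from Jech \cite{jech}.

\section{Maximal statements with ordered targets}

We work in ZF unless something else is indicated. An {\it order} is an
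antisymmetric quasi-order, and $x<y$ means $x\le y$, $x\ne y$. The words
ascending and descending are used in the non-strict sense. A sequence is
indexed by $\om$ if no other length is given. Recall that, under DC, countable
unions of countable sets are countable; so every countable subset of $\om_1$
is bounded.
\smallskip

{\bf (A)}
Let $P$ be an ordered set. It is {\it $\sigma$-complete} if each descending
sequence in $P$ has an infimum. A set is {\it small} if it injects into $\R$.
Thus, admissible means small and $\sigma$-complete. Finite products of small
sets are small, and so is $A^\om$ for small $A$.

A quasi-ordered set $M$ is {\it sequentially inductive} if each ascending
sequence in $M$ has an upper bound. The Brezis-Browder principle with target
$P$ is
\bit
\item[]
$\BB(P)$: if $M$ is sequentially inductive, $\vphi:M\to P$ is decreasing and
$u\in M$, there is $v\ge u$ such that $\vphi(x)=\vphi(v)$ for all $x\ge v$.
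\eit
The classical principle is $\BB(\R_+)$.
\smallskip

{\bf (B)}
Let $\Lb$ be a nonempty directed set and $X$ a nonempty set. As in
\cite{turinici-fang}, a {\it Fang metric} on $X$ is a family
$D=(d_\lb;\lb\in\Lb)$ of symmetric maps $X\times X\to\R_+$ which vanish on the
diagonal, separate points, increase with $\lb$, and have the property that for
each $\lb$ there is $\mu\ge\lb$ with
\begin{equation}\label{201}
d_\lb(x,z)\le d_\mu(x,y)+d_\mu(y,z),\qquad x,y,z\in X.
\end{equation}
A sequence is Cauchy, or converges to $x$, if it does so for every $d_\lb$.
Limits are unique, by (\ref{201}).

Let $Y$ be a real vector space, ordered by a convex cone $K$. Take maps
$F:X\to K$ and $k:\Lb\to K\setminus\{0\}$, and put
\begin{equation}\label{202}
x\preceq y\quad\mbox{iff}\quad
d_\lb(x,y)k(\lb)\le F(x)-F(y)\ \mbox{ for all }\lb\in\Lb.
\end{equation}
We call $(X,D,Y,K,k,F)$ a {\it variational system} when
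\bit
\item[(b01)]
$K\cap(-K)=\{0\}$, and $K$ is Archimedean: if $v\in Y$, $h\in K$ and $jv\le h$
for all $j\in\om$, then $v\le0$
\item[(b02)]
for each $\lb$, some $\mu\ge\lb$ satisfies both (\ref{201}) and
$k(\lb)\le k(\mu)$
\item[(b03)]
every Cauchy sequence in $X$ converges
\item[(b04)]
the limit of a convergent $(\preceq)$-ascending sequence is an upper bound of
that sequence.
\eit
This is the setting of the Zhu-Li principle \cite[Theorem 3]{turinici-fang}
for a single pointed cone, with one essential change. There, $k$ is required
to be increasing, which is what permits scalarization. We ask only for (b02).
If every $d_\lb$ satisfies the triangle inequality, (b02) is no restriction on
$k$. In particular, the choice $Y=\R^\Lb$, $K=\R_+^\Lb$, $k(\lb)=1_{\{\lb\}}$
allows one real objective for each pseudometric, as in Mizoguchi's principle
for complete uniform spaces \cite{mizoguchi}.

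\begin{lemma}\label{le1}
In a variational system, $(\preceq)$ is an order, and $x\prec y$ implies
$F(x)>F(y)$. Every ascending sequence converges to an upper bound of itself.
\end{lemma}

\begin{proof}
Reflexivity is clear. If $x\preceq y\preceq z$ and $\mu$ is as in (b02), then
$$
d_\lb(x,z)k(\lb)\le(d_\mu(x,y)+d_\mu(y,z))k(\mu)\le F(x)-F(z),
$$
which gives transitivity. If $x\preceq y$, then $F(x)\ge F(y)$. In case of
equality, all the vectors $d_\lb(x,y)k(\lb)$ lie in $K\cap(-K)$, so $x=y$.
Antisymmetry follows.

Suppose that an ascending sequence $(x_n)$ is not Cauchy for $d_\lb$. There
are $\veps>0$ and indices $p_0<q_0<p_1<q_1<\cdots$ with
$d_\lb(x_{p_i},x_{q_i})\ge\veps$. As $(F(x_n))$ descends in $K$,
$$
j\veps k(\lb)\le\sum_{i<j}(F(x_{p_i})-F(x_{q_i}))\le F(x_0),\qquad j\in\om.
$$
By (b01), $k(\lb)=0$, a contradiction. Now apply (b03) and (b04).
\end{proof}

A variational system is {\it $P$-valued} if $F(X)$, with the order of $Y$, is
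isomorphic to a subset of $P$. The Ekeland and Caristi statements with target
$P$ are
\bit
\item[]
$\EVP(P)$: in a $P$-valued variational system, each point lies below a
$(\preceq)$-maximal point
\item[]
$\CFP(P)$: in a $P$-valued variational system, each map $T:X\to X$ with
$x\preceq Tx$ for all $x$ has a fixed point.
\eit
Note that $\EVP(\R_+)$ contains Theorem \ref{t1}: take $Y=\R$, $K=\R_+$, $k=1$
and a singleton $\Lb$. So it implies DC.

\begin{proposition}\label{p1}
For every ordered set $P$, $\BB(P)\Rightarrow\EVP(P)\Rightarrow\CFP(P)$. If DC
holds and $P$ is $\sigma$-complete, then also $\EVP(P)\Rightarrow\BB(P)$.
\end{proposition}

\begin{proof}
For the first implication, apply $\BB(P)$ to $(X,\preceq)$ and $F$, using
Lemma \ref{le1}. For the second, observe that a maximal point is fixed by $T$.

Now assume DC, let $P$ be $\sigma$-complete, and let $M,\vphi,u$ violate
$\BB(P)$. We construct a $P$-valued system without maximal points.
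\smallskip

{\bf I)}
For an ascending function $t:\be\to M$, $0<\be<\om_1$, the element
$p(t)=\inf_{\xi<\be}\vphi(t(\xi))$ exists in $P$. Let $X$ consist of all such
$t$ with
$$
t(0)=u,\qquad \vphi(t(\eta))<p(t|\eta)\ \mbox{ for }0<\eta<\dom(t).
$$
This set is closed under restrictions to nonzero ordinals and under unions of
$(\subseteq)$-ascending sequences. Moreover, $t\subsetneq t'$ implies
$p(t)>p(t')$. Each $t\in X$ has a one-term extension in $X$. Indeed, its range
has an upper bound $x\ge u$, and $\vphi(x)\le p(t)$; by the choice of $u$
there is $y\ge x$ with $\vphi(y)<\vphi(x)$, and we append $y$ to $t$.
\smallskip

{\bf II)}
Let $I$ be the set of $s\in X$ whose domain is $\xi+1$ for some $\xi>0$, and
write $s^-=s|\xi$. Let $\chi_s(t)$ be $1$ if $s\subseteq t$, and $0$
otherwise. Let $\Lb$ be the set of nonempty finite subsets of $I$, ordered by
inclusion. Put $Y=\R^\Lb$, $K=\R_+^\Lb$, $k(\lb)=1_{\{\lb\}}$, and
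$$
d_\lb(t,t')=\max_{s\in\lb}|\chi_s(t)-\chi_s(t')|,\qquad
F(t)(\lb)=|\{s\in\lb;\ p(s^-)\le p(t)\}|.
$$
If $t\not\subseteq t'$, some $s\in I$ satisfies $s\subseteq t$,
$s\not\subseteq t'$. Hence $D$ is a Fang metric, and (b01), (b02) hold.

Clearly, $p(t)\le p(t')$ implies $F(t)\le F(t')$. The converse follows by
evaluating at $\lb=\{s\}$, where $s^-=t$. So $F(X)$ is isomorphic to
$p(X)\subseteq P$.
\smallskip

{\bf III)}
We claim that $(\preceq)$ is inclusion. Let $t\subseteq t'$, so that
$F(t)\ge F(t')$. If $d_\lb(t,t')=1$, some $s\in\lb$ has
$t\subseteq s^-\subsetneq s\subseteq t'$. This $s$ is counted in $F(t)(\lb)$
but not in $F(t')(\lb)$. Hence $t\preceq t'$. If $t\not\subseteq t'$, take
$s\in I$ with $s\subseteq t$, $s\not\subseteq t'$. For $\lb=\{s\}$ we have
$d_\lb(t,t')=1$ and $F(t)(\lb)=0$, so $t\preceq t'$ fails.

Let $(t_n)$ be Cauchy; that is, each sequence $(\chi_s(t_n))$ is eventually
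constant. The elements of $X$ of successor length that are contained in almost
all $t_n$ form a nonempty countable chain. Its union $t$ belongs to $X$, and
$s\in I$ is contained in $t$ exactly when it belongs to this chain. Thus
$t_n\to t$, which proves (b03). An ascending sequence converges to its union,
which proves (b04). By {\bf I)}, there is no maximal point.
\end{proof}

{\bf (C)}
The fixed point statement has a simple description. Say that a limit ordinal
has {\it uncountable cofinality} if no $\om$-sequence is cofinal in it.

\begin{proposition}\label{p2}
For every ordered set $P$, $\CFP(P)$ fails if and only if $P$ contains a
strictly descending sequence whose length is a limit ordinal of uncountable
cofinality. Under DC, this length may be taken to be $\om_1$.
\end{proposition}

\begin{proof}
Let $T$ be a counterexample to $\CFP(P)$; we iterate it in the usual way. Fix
$x_0\in X$ and put $x_{\al+1}=Tx_\al$. Suppose that $\al$ is the limit of a
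strictly increasing sequence $(\al_n)$. By Lemma \ref{le1}, $(x_{\al_n})$
converges to an upper bound of all earlier terms. Two such sequences of
indices are subsequences of a third, so the limit does not depend on
$(\al_n)$; call it $x_\al$. The sequence so defined is strictly ascending. By
Hartogs' theorem the recursion stops, and it can only stop at a limit ordinal
$\theta$ of uncountable cofinality. Then $(F(x_\al);\al<\theta)$ gives the
required sequence.

Conversely, let $P$ contain a strictly descending sequence of such a length
$\theta$. Take $X=\theta$, let $\Lb$ consist of its nonempty finite subsets,
and put $Y=\R^\Lb$, $K=\R^\Lb_+$, $k(\lb)=1_{\{\lb\}}$,
$$
F(\xi)(\lb)=|\{\al\in\lb;\ \al\ge\xi\}|,\qquad
d_\lb(\xi,\eta)=|F(\xi)(\lb)-F(\eta)(\lb)|.
$$
Then $(\preceq)$ is the usual order of $\theta$, and $F(X)$ is isomorphic to
its reverse. An ascending sequence converges to its supremum, which lies below
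$\theta$. Every sequence of ordinals has an ascending subsequence, so Cauchy
sequences converge. We have a $P$-valued system, in which $T\xi=\xi+1$ has no
fixed point.
\end{proof}

\begin{corollary}\label{c1}
In ZFC, each of $\BB(P)$, $\EVP(P)$, $\CFP(P)$ holds if and only if $P$ has no
strictly descending $\om_1$-sequence.
\end{corollary}

\begin{proof}
If $M,\vphi,u$ violate $\BB(P)$, choice and sequential inductivity give an
ascending $\om_1$-sequence above $u$ along which $\vphi$ strictly descends.
The rest is contained in Propositions \ref{p1} and \ref{p2}.
\end{proof}

By Proposition \ref{p2}, the statement ``$\CFP(P)$ for all $P$'' says exactly
that every limit ordinal has cofinality $\om$. Gitik \cite{gitik} proved this
consistent with ZF, relative to a proper class of strongly compact cardinals.
In contrast, ``$\EVP(P)$ for all $\sigma$-complete $P$'' is false in ZF: it
implies DC, and then the reverse of $\om_1$ is a counterexample. Nor can
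infima be replaced by lower bounds for small targets. To see this, order
$\om^\om$ by letting $f<g$ when $f(n)>g(n)$ for almost all $n$. Descending
sequences have lower bounds, but there is no minimal element; so the
Brezis-Browder principle fails for the identity map on the reverse order.

\section{Selectors and collapses}

{\bf (A)}
In this part we assume ZF+DC. Recall that a cardinal is {\it Mahlo} if it is
inaccessible and the regular cardinals below it form a stationary set; the
inaccessibles below it are then stationary as well. We write club for closed
unbounded set.

Let $Z$ be the set of limit ordinals $\de<\om_1$ that are singular in $L$.
Thus, for $\de\in Z$, there is a constructible cofinal map
$$
e_\de:\rho_\de\to\de,\qquad \rho_\de<\de;
$$
we take the first one in the canonical well-ordering of $L$.

\begin{lemma}\label{le2}
If $\om_1$ is not Mahlo in $L$, then $Z$ contains a club of $\om_1$.
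\end{lemma}

\begin{proof}
The ordinal $\om_1$ is regular and uncountable in $L$. Suppose that every
constructible club of it contains an infinite regular cardinal of $L$. Then it
is a limit cardinal of $L$, hence inaccessible in $L$ by GCH, hence Mahlo in
$L$. So some constructible club contains no such cardinal, and its limit
points lie in $Z$.
\end{proof}

For $\om\le\al<\om_1$, let $W_\al\subseteq2^\om$ be the set of codes of
well-orderings of $\om$ of type $\al$. These sets are nonempty and pairwise
disjoint. Each $w\in W_\al$ determines a bijection $\pi_w:\om\to\al$.

A {\it selector} is a function $s$ such that
\bit
\item[(c01)]
$\dom(s)$ is a nonempty set of infinite ordinals, contained in a countable
ordinal, and $s(\al)\in W_\al$ for $\al\in\dom(s)$.
\eit
We call it {\it good} when, in addition,
\bit
\item[(c02)]
every $\de>0$ with $\de=\sup(\dom(s)\cap\de)$ belongs to $Z$.
\eit
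Nonempty restrictions of good selectors are good. If $C\subseteq Z$ is a club,
every selector with domain in $C$ is good.

\begin{lemma}\label{le3}
There is a definable map assigning to each good selector $s$ a sequence
$z(s)\in(2^\om)^\om$ that enumerates $\ran(s)$. This map is injective; so the
set of good selectors is small.
\end{lemma}

\begin{proof}
Put $S=\dom(s)$ and $\de=\sup S$. We first define a map of $\om$ onto $\de$.
If $\de\in S$, use $\pi_{s(\de)}$. Otherwise $\de\in Z$. For $\xi<\de$, let
$\xi'$ be the least element of $S$ above $\xi$. Since $\rho_\de<\de$, the map
$\pi_{s((\rho_\de)')}$ lists all ordinals below $\rho_\de$. Replacing its
other values by $0$ and composing with $e_\de$, we obtain a sequence $(\xi_m)$
cofinal in $\de$. Then
$$
(m,n)\mapsto\pi_{s(\xi_m')}(n)
$$
maps $\om\times\om$ onto $\de$, and we compose it with a fixed bijection
$\om\to\om\times\om$.

In either case, put $\de$ in front of the list, and replace all values outside
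$S$ by $\min S$. This defines a surjection $\nu_s:\om\to S$, and we set
$z(s)=s\circ\nu_s$. A selector is determined by its range, so $z$ is
injective.
\end{proof}

{\bf (B)}
Let $V$ satisfy ZFC, let $\ka$ be inaccessible in $V$, and let $G$ be generic
for the L\'evy collapse $\Col(\om,{<}\ka)$. Put $G_\de=G\cap\Col(\om,{<}\de)$.
We use the following facts (Solovay \cite{solovay}; see also
\cite[Ch 26]{jech}).
\bit
\item[(c03)]
The forcing is $\ka$-cc, so it preserves stationary subsets of $\ka$; and
$\ka=\om_1^{V[G]}$. Each $\om$-sequence of ordinals in $V[G]$ lies in some
$V[G_\ga]$, $\ga<\ka$. The reals of each such $V[G_\ga]$ are countable in
$V[G]$.
\item[(c04)]
For $\de<\ka$, a real definable in $V[G]$ from parameters in $V[G_\de]$
belongs to $V[G_\de]$.
\item[(c05)]
The class $N$ of sets hereditarily definable in $V[G]$ from $\om$-sequences of
ordinals is a model of ZF+DC. It contains every $\om$-sequence of its elements
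that lies in $V[G]$. In particular, $\om_1^N=\ka$.
\eit
When $V=L$ we write $N_\ka$ for $N$; this is {\it Solovay's model over $L$}.

\begin{proposition}\label{p3}
Suppose that $\ka$ is Mahlo in $V$. In $V[G]$, let $(P,\le)$ be a
$\sigma$-complete ordered set of reals, definable from an $\om$-sequence of
ordinals. Then $P$ has no strictly descending $\om_1$-sequence in $V[G]$,
definable or not.
\end{proposition}

\begin{proof}
Identify reals with subsets of $\om$. Suppose that $(p_\al;\al<\ka)$ is
strictly descending, and fix in $V$ a sequence of nice names for its terms. By
the $\ka$-cc, there is $h:\ka\to\ka$ in $V$ such that the name of $p_\al$ uses
only conditions from $\Col(\om,{<}h(\al))$. Take $\ga_0<\ka$ such that the
parameter defining $(P,\le)$ is in $V[G_{\ga_0}]$. Let $S$ be the set of
inaccessibles of $V$ between $\ga_0$ and $\ka$ that are closed under $h$. It
is stationary in $V$, hence in $V[G]$.

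Let $\de\in S$. As $\de$ is countable in $V[G]$, the infimum
$$
q_\de=\inf\{p_\al;\ \al<\de\}
$$
exists in $P$. The sequence $(p_\al;\al<\de)$ belongs to $V[G_\de]$; so, by
(c04), $q_\de\in V[G_\de]$. Applying (c03) to the inaccessible $\de$, we get a
least $g(\de)<\de$ with $q_\de\in V[G_{g(\de)}]$.

For $\de<\de'$ in $S$ we have $q_\de\ge p_\de>p_{\de+1}\ge q_{\de'}$, so the
reals $q_\de$ are distinct. By Fodor's lemma in $V[G]$, the function $g$ takes
some value $\ga$ on a stationary set. Then the reals of $V[G_\ga]$ are
uncountable in $V[G]$, contrary to (c03).
\end{proof}

\section{Main result}

{\bf (A)}
Let $\BB^*$, $\EVP^*$ and $\CFP^*$ assert that $\BB(P)$, $\EVP(P)$ and
$\CFP(P)$, respectively, hold for all admissible $P$. We also consider two
special cases:
\bit
\item[]
$\BB^*_{\rm tot}$: $\BB(P)$ holds for every admissible totally ordered $P$
\item[]
SZL (sequential Zorn lemma): a nonempty small ordered set in which ascending
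sequences have suprema has a maximal element.
\eit

\begin{theorem}\label{t2}
The following hold.

{\bf i)}
In ZF, $\BB^*$ and $\EVP^*$ are equivalent, and they imply $\BB^*_{\rm tot}$,
SZL and DC.

{\bf ii)}
In ZF+DC, each of $\BB^*$, $\EVP^*$, $\BB^*_{\rm tot}$, SZL implies that
$\om_1$ is Mahlo in $L$.

{\bf iii)}
For $\ka$ inaccessible in $L$, each of these four principles holds in $N_\ka$
if and only if $\ka$ is Mahlo in $L$.

Consequently, each of the theories ${\rm ZF}+\BB^*$, ${\rm ZF}+\EVP^*$,
${\rm ZF}+\BB^*_{\rm tot}$ and ${\rm ZF+DC+SZL}$ is equiconsistent with ZFC
plus the existence of a Mahlo cardinal.
\end{theorem}

\begin{proof}
{\bf I)}
By Proposition \ref{p1}, $\BB^*$ implies $\EVP^*$. The latter implies DC, and
therefore $\BB^*$, by the same proposition. Clearly $\BB^*$ implies
$\BB^*_{\rm tot}$, which contains $\BB(\R_+)$ and so implies DC. For SZL,
apply $\BB^*$ to the identity map from the given ordered set onto its reverse.
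This proves {\bf i)}.
\smallskip

{\bf II)}
Assume DC, and suppose that $\om_1$ is not Mahlo in $L$. Fix a club
$C\subseteq Z$ (Lemma \ref{le2}). The selectors with domain in $C$ are good,
so they form a small set (Lemma \ref{le3}). Order them by inclusion. The union
of an ascending sequence is its supremum. No selector is maximal, as its
domain is bounded and the sets $W_\al$ are nonempty. Thus SZL fails.
\smallskip

{\bf III)}
Under the same assumption, we refute $\BB^*_{\rm tot}$. Let
$(\ga_\xi;\xi<\om_1)$ enumerate $C$ increasingly. Identify $2^\om$ with the
Cantor subset of $[0,1]$, and put $J=[0,2]$. Let $M$ be the set of all
$$
s:\be\to J\quad(0\le\be<\om_1)\quad\mbox{with}\quad
s(\xi)\in W_{\ga_\xi}\ \mbox{ for }\xi<\be,
$$
ordered by extension. As in {\bf II)}, $M$ is small, sequentially inductive,
and has no maximal element. Put
$$
Q=\{s^\frown r;\ s\in M,\ r\in J\setminus W_{\ga_{\dom(s)}}\}.
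$$
This set is small and disjoint from $M$. None of its elements properly extends
another, so it is totally ordered by the first difference.

We check that every nonempty countable $A\subseteq Q$ has an infimum. Define
$t$ recursively. Given $t|\xi\in M$, let $A_\xi$ be the set of elements of $A$
extending $t|\xi$; all of them have length greater than $\xi$. Put
$$
t(\xi)=\inf\{q(\xi);\ q\in A_\xi\}\qquad(\mbox{with }\inf\emptyset=2),
$$
and stop as soon as $t(\xi)\notin W_{\ga_\xi}$. The lengths of the elements of
$A$ are bounded below $\om_1$, so the recursion stops at a countable stage,
with $t\in Q$. If $q\in A$ first differs from $t$ at $\xi$, then $q\in A_\xi$
and $q(\xi)>t(\xi)$. So $t$ is a lower bound of $A$. Let $t'\in Q$, $t'>t$,
first differ from $t$ at $\xi$. Then $t(\xi)<t'(\xi)\le2$, so some
$q\in A_\xi$ has $q(\xi)<t'(\xi)$, whence $q<t'$. Thus $t=\inf A$, and $Q$ is
admissible.

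The map $\vphi(s)=s^\frown2$ from $M$ to $Q$ is strictly decreasing, because
all terms of elements of $M$ are at most $1$. As $M$ has no maximal element,
$\BB(Q)$ fails. With {\bf I)} and {\bf II)}, this proves {\bf ii)}.
\smallskip

{\bf IV)}
Let $\ka$ be Mahlo in $L$. In $N_\ka$, take an admissible $P$, which we may
assume to be a set of reals, and data $M,\vphi,u$ for $\BB(P)$. By (c05), $P$
is $\sigma$-complete and $M$ is sequentially inductive in $L[G]$ as well.
Proposition \ref{p3} and Corollary \ref{c1} give, in $L[G]$, a point $v\ge u$
of $M$ above which $\vphi$ is constant. This property of $v$ is absolute to
$N_\ka$. Hence $N_\ka$ satisfies $\BB^*$, and so all four principles. The
converse in {\bf iii)} is {\bf ii)}, applied in $N_\ka$.
\end{proof}

{\bf (B)}
For the fixed point statement the answer is different.

\begin{theorem}\label{t3}
In ZF+DC, $\CFP^*$ holds if and only if $\om_1$ does not inject into $\R$. It
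holds in $N_\ka$ for every inaccessible $\ka$ of $L$. The theory
${\rm ZF+DC}+\CFP^*$ is equiconsistent with ZFC plus the existence of an
inaccessible cardinal.
\end{theorem}

\begin{proof}
The first assertion follows from Proposition \ref{p2}, since the reverse of
$\om_1$ is $\sigma$-complete. The rest is classical (Solovay \cite{solovay},
Specker \cite{specker}). By (c03) and (c04), all terms of a well-ordered
sequence of reals in $N_\ka$ lie in a single $L[G_\ga]$; so its range is
countable. Conversely, assume DC and suppose that $\om_1$ is not inaccessible
in $L$. Being regular, it is the successor in $L$ of a countable ordinal. If
the real $a$ codes that ordinal, then $\om_1^{L[a]}=\om_1$, and $L[a]$
provides an injection of $\om_1$ into $\R$.
\end{proof}

In particular, $\BB^*$, $\EVP^*$ and $\CFP^*$ all contradict the Axiom of
Choice. If $\ka$ is the least inaccessible of $L$, then $N_\ka$ satisfies DC
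and $\CFP^*$, and all its sets of reals are Lebesgue measurable and have the
Baire and perfect set properties \cite{solovay}. Yet $\EVP^*$ and SZL fail
there.

\section{Linear versions}

The systems constructed in Proposition \ref{p1} are trees, and their spaces
$Y$ are large. We now show that the strength of $\EVP^*$ does not come from
these features. Assume ZF+DC. Locally convex spaces are taken to be Hausdorff.

A convex cone $K$ in a locally convex space $Y$ is {\it nuclear} (Isac
\cite{isac}) if, for each seminorm $p$ from some family defining the topology,
there is a continuous linear functional $\psi$ with $p\le\psi$ on $K$. Such a
cone is pointed. If it is closed, it is Archimedean. If, in addition, $Y$ is
sequentially complete, then $K$ is $\sigma$-complete. Indeed, for a descending
sequence $(y_n)$ in $K$, the numbers $\psi(y_n)\ge0$ descend, and
$p(y_n-y_m)\le\psi(y_n)-\psi(y_m)$ for $n\le m$. So $(y_n)$ converges, and its
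limit is its infimum because $K$ is closed.

Consider the conditions
\bit
\item[(e01)]
$X$ is a nonempty bounded closed convex subset of a small sequentially
complete locally convex space $E$, and $D$ comes from an increasing directed
family of seminorms defining the topology of $E$
\item[(e02)]
$K$ is a closed nuclear cone in a small sequentially complete locally convex
space $Y$
\item[(e03)]
$F:X\to K$ is continuous and affine, and $k:\Lb\to K\setminus\{0\}$ is
arbitrary.
\eit
They imply (b01)--(b04), and $K$ is admissible. Let $\EVP^*_{\rm lin}$ be the
statement that, under (e01)--(e03), the order (\ref{202}) has a maximal point.
It is a special case of $\EVP^*$.

\begin{theorem}\label{t4}
In ZF+DC, $\EVP^*_{\rm lin}$ implies that $\om_1$ is Mahlo in $L$. Hence
$\EVP^*_{\rm lin}$ holds in $N_\ka$ if and only if $\ka$ is Mahlo in $L$; and
${\rm ZF+DC}+\EVP^*_{\rm lin}$ is equiconsistent with ZFC plus the existence
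of a Mahlo cardinal.
\end{theorem}

\begin{proof}
By Theorem \ref{t2} and Lemma \ref{le2}, it suffices to build a counterexample
from a club $C\subseteq Z$.
\smallskip

{\bf I)}
Let $\Ga$ be the set of nonempty finite subsets of $C$; fix a well-ordering of
it. Let $\Lb$ be the set of nonempty finite subsets of
$\bigcup_{\al\in C}W_\al$, directed by inclusion. It is small, so we may also
fix an auxiliary total order on it. For $\lb\in\Lb$, let $a(\lb)\in\Ga$ be the
set of ordinals coded by its members. The sets $\Lb_a=\{\lb;\ a(\lb)=a\}$,
$a\in\Ga$, are nonempty and partition $\Lb$.

For $f:\Lb\to\R$, let $f_a$ be its restriction to $\Lb_a$. Define
$$
E=\{f;\ f_a\in\ell^1(\Lb_a)\mbox{ for all }a,\ \
f_a=0\mbox{ for all but countably many }a\},
$$
with the seminorms $f\mapsto\|f_a\|$, where $\|\cdot\|$ is the $\ell^1$ norm.
By DC, $E$ is sequentially complete.
\smallskip

{\bf II)}
We show that $E$ is small. The support of a nonzero $g\in\ell^1(\Lb_a)$ has a
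canonical enumeration: list its points by decreasing $|g|$, breaking ties by
the auxiliary order. Let $\lb(g)$ be the first point.

Given $f\in E\setminus\{0\}$, let $S$ be the union of all $a$ with $f_a\ne0$.
It is a countable subset of $C$. For $\al\in S$, take the first $a$ with
$\al\in a$ and $f_a\ne0$, and let $s(\al)$ be the lexicographically least
element of the nonempty finite set $\lb(f_a)\cap W_\al$. Then $s$ is a good
selector with domain $S$.

By Lemma \ref{le3}, we obtain an enumeration of $S$, defined from $f$. It
yields an enumeration of the finite subsets of $S$, and then an enumeration
$(\lb_n)$ of the support of $f$, possibly with repetitions. The map
$f\mapsto((\lb_n,f(\lb_n));n\in\om)$ injects $E\setminus\{0\}$ into the small
set $(\Lb\times\R)^\om$.
\smallskip

{\bf III)}
Let $Y=\R\times E\times E$; it is small and sequentially complete. For
$g\in\ell^1(\Lb_a)$, write $\Sigma g$ for the sum of its values and $g^-$ for
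its negative part. Put
$$
\ell_a(t,f)=\sum_{b\in\Ga,\ b\subseteq a}(t+\Sigma f_b),
$$
$$
K=\{(t,f,h)\in Y;\ \|f_a^-\|\le t\ \mbox{ and }\
\|h_a^-\|\le\ell_a(t,f),\ \mbox{ for all }a\in\Ga\}.
$$
Each defining inequality bounds a continuous sublinear function by a
continuous linear one, so $K$ is a closed convex cone. Since
$\|g\|=\Sigma g+2\|g^-\|$, we have on $K$
$$
|t|=t,\qquad \|f_a\|\le\Sigma f_a+2t,\qquad
\|h_a\|\le\Sigma h_a+2\ell_a(t,f).
$$
Thus $K$ is nuclear, and (e02) holds.
\smallskip

{\bf IV)}
Let $X=\{f\in E;\ f\ge0,\ \|f_a\|\le1\mbox{ for all }a\}$, and define
$$
d_\lb(f,g)=\sum_{b\in\Ga,\ b\subseteq a(\lb)}\|f_b-g_b\|,\qquad
F(f)=(1,-f,0),\qquad k(\lb)=(0,0,1_{\{\lb\}}).
$$
For $f\in X$ we have $\|(-f_a)^-\|=\|f_a\|\le1$ and $\ell_a(1,-f)\ge0$, so
$F(f)\in K$. Conditions (e01) and (e03) are now clear. Finally,
$$
F(f)-F(g)-d_\lb(f,g)k(\lb)=(0,\ g-f,\ -d_\lb(f,g)1_{\{\lb\}}).
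$$
If this vector is in $K$, then $g\ge f$. Conversely, if $g\ge f$, then
$\ell_a(0,g-f)\ge0$ for all $a$, and $\ell_{a(\lb)}(0,g-f)=d_\lb(f,g)$; so the
vector is in $K$. Hence $(\preceq)$ is the pointwise order of $X$.

Given $f\in X$, take $a$ with $f_a=0$, and $\lb\in\Lb_a$. Then $f+1_{\{\lb\}}$
belongs to $X$ and is strictly above $f$. So there is no maximal point.
\end{proof}

When $\ka$ is inaccessible but not Mahlo in $L$, this example exists in
$N_\ka$. It has no maximal point; but, by Theorem \ref{t3}, every map
$T:X\to X$ in $N_\ka$ with $f\preceq Tf$ for all $f$ has a fixed point.

\section{(ZFC) approach}

We now admit the Axiom of Choice and restrict the target by definability. No
definability is required of $M$, $\vphi$, or the variational system. By
Corollary \ref{c1}, the three statements attached to a target are now
equivalent.

\begin{theorem}\label{t5}
In ZFC, one can define a Borel order on a Polish space and a coanalytic subset
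$P_*$ of that space such that

{\bf i)}
$P_*$ is admissible in the induced order;

{\bf ii)}
$\BB(P_*)$ holds if and only if $\{\de<\om_1;\ \de\mbox{ is regular in }L\}$
is stationary.

Moreover, the following are equiconsistent over ZFC: the existence of a Mahlo
cardinal; $\BB(P_*)$; and $\BB(P)$ for all $\sigma$-complete ordered sets of
reals definable from an $\om$-sequence of ordinals. The same holds with $\EVP$
or $\CFP$ in place of $\BB$.
\end{theorem}

\begin{proof}
{\bf I)}
Let $B=\{z(s);\ s\mbox{ is a good selector}\}$. We claim that $B$ is
$\Sigma^1_2$. Fix a finite fragment of ZFC without the power set axiom that
suffices for the definition of $L$, of its canonical well-ordering, and of the
map $z$.

Suppose that a transitive model $U$ of this fragment regards $s$ as a good
selector. Then $s$ is one. Moreover, $L^U$ is an initial segment of $L$ in the
canonical well-ordering. So $U$ computes correctly the map $e_\de$ used in
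Lemma \ref{le3}, and hence $z(s)$.

Conversely, $H(\om_1)$ satisfies the fragment and recognizes all good
selectors, since every constructible map between countable ordinals lies in
$L_{\om_1}$. Its countable elementary submodels are transitive. Thus $x\in B$
if and only if some countable transitive model of the fragment contains $x$
and satisfies ``$x=z(s)$ for a good selector $s$''. This is a $\Sigma^1_2$
condition.

By the Novikov-Kond\^o-Addison uniformization theorem \cite[Ch 25]{jech},
there is a $\Pi^1_1$ set $P_0\subseteq(2^\om)^\om\times2^\om$ that projects
bijectively onto $B$. Add an isolated point $\bot$ to the ambient space, and
put $P_*=P_0\cup\{\bot\}$. Define a Borel order by making $\bot$ least and
letting
$$
(x,w)<(x',w')\quad\mbox{iff}\quad\ran(x)\supsetneq\ran(x').
$$
Then $P_0$ is isomorphic to the set of good selectors under reverse inclusion.
\smallskip

{\bf II)}
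A descending sequence that reaches $\bot$ has infimum $\bot$. Any other
descending sequence corresponds to an ascending sequence of good selectors,
whose union $s$ is a selector. If $s$ is good, it gives the infimum. If not,
no good selector includes $s$, so $\bot$ is the only lower bound. This proves
{\bf i)}.
\smallskip

{\bf III)}
Suppose that $Z$ contains a club $C$, and choose $w_\al\in W_\al$ for
$\al\in C$. The selectors $(w_\al;\ \al\in C,\ \al\le\be)$, $\be\in C$, are
good. They give a strictly descending $\om_1$-sequence in $P_*$.

Conversely, such a sequence avoids $\bot$, so it gives a strictly increasing
$\om_1$-sequence of good selectors. The union $S$ of their domains is
unbounded in $\om_1$. For $\de<\om_1$, the countable set $S\cap\de$ is
contained in one of the domains. Hence $Z$ contains the club of countable
limit points of $S$. Now Corollary \ref{c1} gives {\bf ii)}.

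By {\bf ii)} and Lemma \ref{le2}, $\BB(P_*)$ implies that $\om_1$ is Mahlo in
$L$. By Proposition \ref{p3} and Corollary \ref{c1}, the collapse of a Mahlo
cardinal gives $\BB(P)$ for all the definable targets in the statement. These
include a copy of $P_*$.
\end{proof}

Stronger hypotheses prove the projective case outright. We use two theorems of
Woodin, for which see Larson \cite{larson}.
\bit
\item[(f01)]
If there is a proper class of Woodin cardinals, projective statements with
real parameters are absolute between $V$ and its set generic extensions. The
hypothesis persists in these extensions.
\item[(f02)]
If there is a Woodin cardinal, some set generic extension $V[G]$ has an
elementary embedding $j:V\to U\subseteq V[G]$ with critical point $\om_1^V$,
where $U$ is transitive and closed under $\om$-sequences in $V[G]$.
\eit

\begin{proposition}\label{p4}
Assume ZFC and a proper class of Woodin cardinals. Then $\BB(P)$, $\EVP(P)$
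and $\CFP(P)$ hold for every $\sigma$-complete projective order on a
projective set $P$ of reals.
\end{proposition}

\begin{proof}
Suppose that $p=(p_\al;\al<\om_1)$ is strictly descending in $P$. Replace each
term of limit index by the infimum of the earlier ones; the sequence stays
strictly descending. Take $j$ as in (f02), and let $q$ be the term of $j(p)$
with index $\om_1^V$.

In $U$, the sequence $p$ is countable and has infimum $q$ in the order given
by the projective definition of $P$. Since $U$ and $V[G]$ have the same reals,
this is true in $V[G]$ too. For a large enough $\eta$, some generic extension
of $V[G]$ has the form $V[H]$, with $H$ generic over $V$ for $\Col(\om,\eta)$.
By (f01), applied in $V[G]$, the real $q$ is still the unique infimum of $p$
in $V[H]$. It is therefore definable there from parameters in $V$, and the
homogeneity of the collapse gives $q\in V$.

Now $j(q)=q$ belongs to the range of $j(p)$. By elementarity, $q=p_\al$ for
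some $\al<\om_1^V$. This contradicts the injectivity of $j(p)$. Corollary
\ref{c1} completes the proof.
\end{proof}

The set $P_*$ is not a cone. We have not determined the exact consistency
strength, over ZFC, of $\EVP^*_{\rm lin}$ restricted to projectively coded
spaces $Y$ and cones $K$. Theorem \ref{t5} shows that a Mahlo cardinal is an
upper bound.

\end{document}
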